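# Limits of Searching for the Best Order for Categorical Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $J$ categories of a response have no agreed order, one can fit an ordinal model under every order and keep the one with the smallest AIC. We determine how far this search can be shortened in the worst case, for main-effects multinomial logistic models with $J$ covariates. For both cumulative models, and for the adjacent-categories and continuation-ratio models with proportional odds, every list of AIC differences that respects the known equivalences among orders occurs exactly. A deterministic search that relies on AIC values must therefore fit every equivalence class. Under the strong exponential time hypothesis, no algorithm finds even a nearly best order in time $(J!)^{1-\varepsilon}$ times a polynomial. The continuation-ratio model with nonproportional odds is different. We find all linear relations among its AIC values, and show under the same hypothesis that the base in a $2^J$ search cannot be lowered. For the cumulative model with proportional odds and counts written in binary, the problem is NP-hard already with one covariate at three levels.

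## 1 Introduction

Wang and Yang (2025) proposed choosing the order of the response categories by AIC or BIC, including when no true order exists. The selected order is then called a *working order*. Working orders have also been used for unknown responses (Wang, Tong and Yang, 2025) and in causal discovery (Ni, 2022).

As in Bu, Majumdar and Yang (2020), the data are $\{(\mathbf x_i,\mathbf Y_i),\ i=1,\dots,m\}$. Here $\mathbf x_i\in\mathbb R^d$, and $\mathbf Y_i=(Y_{i1},\dots,Y_{iJ})^T$ holds the counts of $J\ge3$ categories. The total count is $N$. We take all counts to be positive, so that maximum likelihood estimates exist. The baseline-category, cumulative, adjacent-categories and continuation-ratio logit models define probabilities $\pi_1(\eta),\dots,\pi_J(\eta)$ by setting $\eta_j$, for $j<J$, equal to

$$
\log\frac{\pi_j}{\pi_J},\qquad
\log\frac{\pi_1+\dots+\pi_j}{\pi_{j+1}+\dots+\pi_J},\qquad
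\log\frac{\pi_j}{\pi_{j+1}},\qquad
\log\frac{\pi_j}{\pi_{j+1}+\dots+\pi_J},
\tag{1.1}
$$

respectively. We consider main-effects predictors $\eta_j(\mathbf x)=\alpha_j+\beta_j^T\mathbf x$. The slopes are either equal (proportional odds, *po*) or unrestricted (nonproportional odds, *npo*). For cumulative models, a parameter $\theta$ is feasible only if $\eta_1(\mathbf x_i)<\dots<\eta_{J-1}(\mathbf x_i)$ for every $i$.

An order is a permutation $\sigma$ that puts category $\sigma(a)$ in position $a$. With $p$ parameters, let

$$
l(\theta,\sigma)=\sum_{i=1}^m\sum_{a=1}^J Y_{i\sigma(a)}\log\pi_a(\eta(\mathbf x_i)),\qquad
\mathrm{AIC}(\sigma)=-2\max_\theta l(\theta,\sigma)+2p .
$$

We omit the multinomial coefficients, which do not depend on $\sigma$. Repeated settings can then be merged without changing $l$. BIC gives the same differences between orders. For a fixed $\Delta\ge0$, we call $\sigma$ *$\Delta$-optimal* if $\mathrm{AIC}(\sigma)\le\min_\tau\mathrm{AIC}(\tau)+\Delta$.

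Peyhardi, Trottier and Guédon (2015) and Wang and Yang (2025) showed that certain orders always have the same AIC. Under the baseline-category npo and adjacent-categories npo models, all orders do. We call the remaining models *the six models*. Wang and Yang point out that their equivalences save computation. For the five ordinal models among the six, however, the saving is at most a factor of two out of $J!$ fits. Ni (2022) uses exhaustive search for small $J$ and a greedy search otherwise.

How much more can be saved? We answer this in three steps, collected in Table 1. First, we determine all lists of AIC differences that a data set can produce (Section 2). Second, we deduce the exact number of fits needed by a search based on AIC values (Section 3.1). Third, assuming the strong exponential time hypothesis (SETH), we show that unrestricted access to the data does not improve the exponent (Section 3.2).

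**Table 1.** Worst-case cost of finding a $\Delta$-optimal order when $d=J$. The last column omits polynomial factors and holds for every $\varepsilon>0$.

| Model | Condition on $\sigma\mapsto\mathrm{AIC}(\sigma)$ | Number of fits $D$ | Time excluded by SETH |
|---|---|---|---|
| Baseline-category po | depends only on $\sigma(J)$ | $J$ | – |
| Cumulative po | invariant under reversal | $J!/2$ | $(J!)^{1-\varepsilon}$ |
| Cumulative npo | invariant under reversal | $J!/2$ | $(J!)^{1-\varepsilon}$ |
| Adjacent-categories po | invariant under reversal | $J!/2$ | $(J!)^{1-\varepsilon}$ |
| Continuation-ratio po | none | $J!$ | $(J!)^{1-\varepsilon}$ |
| Continuation-ratio npo | has the form (2.1) | $(J-2)2^{J-1}-\binom J2+2$ | $2^{(1-\varepsilon)J}$ |

The closest precedent for the first two steps is the theorem of Cover and Van Campenhout (1977). They showed that the Bayes risks of subsets of features can be ranked in any way compatible with inclusion, and concluded that feature selection requires exhaustive search. NP-hardness is known for other ordering criteria, such as agreement with pairwise preferences (Cohen, Schapire and Singer, 1999) and least squares with permuted observations (Pananjady, Wainwright and Courtade, 2016). We are not aware of an earlier computational lower bound for selecting the order of response categories by likelihood. All proofs are in the Supplementary Material.

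## 2 Attainable AIC Values among Orders

### 2.1 Relations that always hold

For each of the six models, let $\mathcal V$ be the linear space of real functions on orders that satisfy the condition in Table 1. For the continuation-ratio npo model, these are the functions

$$
f(\sigma)=\sum_{j=1}^{J-1}\omega\big(\sigma(j),\{\sigma(j+1),\dots,\sigma(J)\}\big),
\qquad \omega(y,\{z\})=\omega(z,\{y\}),
\tag{2.1}
$$

where $\omega$ is otherwise arbitrary. In every case, $\mathcal V$ contains the constants.

**Theorem 2.1.** *For each of the six models and every data set, $\mathrm{AIC}\in\mathcal V$. The dimension of $\mathcal V$ is the number $D$ in Table 1.*

The first five rows restate known equivalences. The last row comes from the classical factorization of the continuation-ratio likelihood (Agresti, 2013), in which $\omega(y,S)$ is the AIC of the binary logistic regression of $y$ against the pooled categories in $S$. It yields identities that do not follow from any equivalence of orders. For example, when $J=5$,

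$$
\mathrm{AIC}(1,2,3,4,5)+\mathrm{AIC}(2,1,4,3,5)=\mathrm{AIC}(2,1,3,4,5)+\mathrm{AIC}(1,2,4,3,5).
$$

The form (2.1) also permits the subset recursion of Bellman (1962) and Held and Karp (1962):

$$
A(\{y\})=0,\qquad A(S)=\min_{y\in S}\{\omega(y,S\setminus\{y\})+A(S\setminus\{y\})\}.
\tag{2.2}
$$

The smallest AIC is $A(\{1,\dots,J\})$. Computing it takes $J2^{J-1}-J(J+1)/2$ binary regressions.

### 2.2 Data with prescribed AIC values

Define scores $s_1,\dots,s_J$ by

$$
s_a=\begin{cases}
1-J\,\mathbf 1_{\{a=J\}}, & \text{baseline-category po},\\
J+1-2a, & \text{cumulative po or npo, adjacent-categories po},\\
1-\sum_{j=1}^a (J-j+1)^{-1}, & \text{continuation-ratio po}.
\end{cases}
$$

In these three cases let $\gamma$ equal $J/(J-1)$, $6/(J+1)$ and $(J-1)(J+2)/(2\sum_a s_a^2)$, respectively. For $c\in\mathbb R^J$, put

$$
f_c(\sigma)=\gamma\Big|\sum_{a=1}^J s_a c_{\sigma(a)}\Big| .
\tag{2.3}
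$$

For the continuation-ratio npo model, put instead

$$
f_c(\sigma)=\sum_{j=1}^{J-1}(J-j+1)\Big|c_{\sigma(j)}-\frac1{J-j}\sum_{a>j}c_{\sigma(a)}\Big| .
\tag{2.4}
$$

Let $e_1,\dots,e_J$ be the unit vectors of $\mathbb R^J$. Given $c_1,\dots,c_r\in\mathbb R^J$ and an integer $T\geq 2$, we form a data set with $d=J$ from two groups of settings.

1. For each $y=1,\dots,J$, the setting $\pm e_y$ has $T^7\pm T^5$ observations in category $y$, and $T^7$ in every other category.
2. For each $c$ in the list $c_1,\dots,c_r,e_1,\dots,e_J$, both settings $\pm T^4c$ have one observation in every category.

The first group favors no order, but it makes the fitted slopes record the order being used. The second group evaluates those slopes in the directions $c$. For the cumulative npo model, it also forces the slopes to be nearly parallel.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $M=J+\sum_{b=1}^r(1+\|c_b\|_1)$ and $T\ge M^C$. For each of the six models, the data above satisfy*

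$$
\Big|\mathrm{AIC}(\sigma)-K-2T^2\sum_{b=1}^r f_{c_b}(\sigma)\Big|\le M^CT\quad\text{for all }\sigma,
$$

*where $K$ depends only on the model, $J$, $r$ and $T$. In this range, $\mathrm{AIC}(\sigma)$ is continuous in $(c_1,\dots,c_r)$.*

**Lemma 2.** *(i) The sum of $f_{c'}$ over the distinct rearrangements $c'$ of the coordinates of $c$ is constant. (ii) The functions $f_c$, $c\in\mathbb R^J$, span $\mathcal V$.*

Part (i) lets us subtract a function $f_c$ by adding others. A fixed-point argument then removes the error in Lemma 1.

**Theorem 2.2.** *Fix one of the six models, $J\ge3$ and $B>0$. There exist positive integer counts $(Y_{ij})$ and a constant $K$ such that, for every $f\in\mathcal V$ with $\max_\sigma|f(\sigma)|\le B$, some settings $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^J$ give*

$$
\mathrm{AIC}(\sigma)=K+f(\sigma)\quad\text{for all }\sigma .
$$

Thus, beyond Table 1, no identity or inequality among AIC differences holds for all data sets. The rankings so obtained also persist under random sampling.

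**Corollary 1.** *Fix a model in the first five rows of Table 1 and any strict ranking of its $D$ equivalence classes. There is a population on finitely many settings in $\mathbb R^J$ such that, under i.i.d. sampling, AIC almost surely gives this ranking for all large $N$.*

## 3 Lower Bounds for Finding the Best Order

### 3.1 Number of fits

A *search procedure* knows the counts, requests values $\mathrm{AIC}(\sigma)$ one at a time, and finally reports an order. Each request may depend on earlier answers, but the procedure has no other access to the covariates. Greedy search and simulated annealing are examples.

**Theorem 3.1.** *Fix one of the six models, $J\ge3$, $d=J$ and $\Delta\ge0$.*

*(i) The smallest number of requests with which a deterministic search procedure finds a $\Delta$-optimal order for every data set is exactly $D$.*

*(ii) In the first five rows of Table 1, every randomized search procedure with at most $k$ requests has success probability at most $(k+1)/D$ on some data set.*

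Table 2 compares $D$ with the number of equivalence classes for the continuation-ratio npo model. The Police data and the trauma data studied by Wang and Yang (2025) have $J=4$ and $J=5$, respectively. The additional relations first appear at $J=5$.

**Table 2.** Number of fits for the continuation-ratio npo model.

| $J$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| Equivalence classes | 3 | 12 | 60 | 360 | 20,160 | 1,814,400 |
| Fits needed | 3 | 12 | 40 | 115 | 742 | 4,053 |

### 3.2 Running time

An algorithm might avoid Theorem 3.1 by examining the covariates or fitted coefficients. We therefore consider arbitrary deterministic algorithms, on data with integer covariates. Let $n=N+\max_i\|\mathbf x_i\|_\infty$.

Recall that $q$-SAT asks whether a conjunction of clauses, each with at most $q$ literals in $\nu$ Boolean variables, is satisfiable. SETH states that for every $\delta<1$ there is a $q$ for which $q$-SAT cannot be solved in time $O(2^{\delta\nu})$ (Impagliazzo and Paturi, 2001).

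**Theorem 3.2.** *Fix $\Delta\ge0$, and consider finding a $\Delta$-optimal order for data with $d=J$. Let $E_J=J!$ for the cumulative po, cumulative npo, adjacent-categories po and continuation-ratio po models. Let $E_J=2^J$ for the continuation-ratio npo model. For each of these five models:*

*(i) An algorithm with running time $E_J^{\delta}\,n^{O(1)}$, where $\delta>0$, yields an algorithm for $q$-SAT with running time $2^{(\delta+o(1))\nu}$, for every fixed $q$. Hence SETH implies $\delta\ge1$.*

*(ii) The problem is NP-hard under polynomial-time Turing reductions, even when $n$ is bounded by a polynomial in $J$.*

Exhaustive search and the recursion (2.2) solve $E_JJ^{O(1)}$ concave maximization problems. If each counts as a polynomial-time step, both methods therefore have the optimal exponent under SETH. In particular, imposing proportional odds on the continuation-ratio model reduces the number of parameters, yet raises the worst-case cost of selecting an order from exponential to factorial.

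### 3.3 A single covariate

The preceding bounds use $J$ covariates. For the cumulative po model, hardness remains in a dose-response table with three rows.

**Theorem 3.3.** *Fix $\Delta\ge0$. Finding a $\Delta$-optimal order for the cumulative po model is NP-hard when $d=1$, the settings are $-1,0,1$, and the counts are written in binary.*

## 4 Discussion

For five of the six models, the known equivalences give the entire worst-case saving available to a deterministic search based on AIC values. For the continuation-ratio npo model, enumeration should be replaced by (2.2).

These are worst-case results. The constructed data have large counts, the constructions with $d=J$ have settings of high leverage, and no true order is assumed. The bounds thus concern the selection of working orders. They do not exclude fast methods when the fitted model is correct. We have also not determined the optimal exponent for fixed $d$, where Theorem 3.3 gives only NP-hardness for one model.

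## Supplementary Material

### Proof of Theorem 2.1

The invariances in the first four rows of Table 1 are given by Theorems 2.1–2.4 of Wang and Yang (2025). In the first five rows, the dimension is the number of equivalence classes.

In the continuation-ratio npo model, the likelihood is a product of $J-1$ binary logistic likelihoods with separate parameters. The $j$th compares $\sigma(j)$ with $\{\sigma(j+1),\dots,\sigma(J)\}$. Exchanging the two outcomes of a binary regression preserves its maximum likelihood. This gives (2.1).

To find the dimension, form a directed graph whose vertices are the subsets $S\subseteq\{1,\dots,J\}$ with $|S|\ge2$, together with a sink. The full set is the source. Draw an edge $S\to S\setminus\{y\}$ whenever $|S|\ge3$ and $y\in S$, and an edge from each pair to the sink. There are $2^J-J$ vertices and $J2^{J-1}-J-\binom J2$ edges. The space $\mathcal V$ is the image of the map that sends edge weights to their sums along source–sink paths.

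If all these sums vanish, then all paths from the source to a given vertex have the same sum, since they can be completed by a common path to the sink. The weights are therefore the increments of a unique function on the vertices that vanishes at the source and the sink. The converse is immediate. So the kernel has dimension $2^J-J-2$, and subtraction gives $D$. ∎

### Proof of Lemma 1

We write $O^*(t)$ for a quantity bounded in absolute value by $M^{C'}t$, with $C'$ an absolute constant. We take $T$ to exceed a sufficiently large fixed power of $M$.

*Step 1: local properties of the links.* Put

$$
\psi_a(\eta)=-\log\{J\pi_a(\eta)\},\qquad \Phi=\sum_{a=1}^J\psi_a,\qquad \phi(t)=\log(1+e^t).
$$

The arithmetic–geometric mean inequality gives $\Phi\ge0$. From (1.1),

$$
-\log\pi_a=\begin{cases}
\log\sum_b e^{\lambda_b(\eta)}-\lambda_a(\eta), &\text{baseline, adjacent},\\
\phi(-\eta_a)+\phi(\eta_{a-1})-\log(1-e^{\eta_{a-1}-\eta_a}), &\text{cumulative},\\
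\phi(-\eta_a)+\sum_{j<a}\phi(\eta_j), &\text{continuation-ratio}.
\end{cases}
\tag{S.1}
$$

Terms involving $\eta_0$ or $\eta_J$ are omitted. Here $\lambda_J=0$. For $a<J$, we have $\lambda_a=\eta_a$ in the baseline case and $\lambda_a=\sum_{j\ge a}\eta_j$ in the adjacent case. Each $\psi_a$ is therefore convex on its domain.

Let $\alpha^*$ be the point at which every $\pi_a$ equals $1/J$. Then $\|\alpha^*\|_\infty\le\log J$. In the cumulative case, consecutive coordinates of $\alpha^*$ differ by at least $4/J$. Hence the box $\mathcal B=\{\eta:\|\eta-\alpha^*\|_\infty\le1/J\}$ lies in the domain, and the derivatives of $\psi_a$ up to order three are $O^*(1)$ on $\mathcal B$.

Let $g_a=\nabla\log\pi_a(\alpha^*)$. Differentiating $\sum_a\pi_a=1$ gives

$$
\nabla\Phi(\alpha^*)=0,\qquad H:=\nabla^2\Phi(\alpha^*)=\sum_a g_ag_a^T .
$$

Differentiating (1.1) in a direction $u$ expresses $u_j$ as a difference of two averages of the numbers $g_a^Tu$. Thus $|u_j|\le2\max_a|g_a^Tu|$, and

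$$
u^THu\ge\|u\|_\infty^2/4 .
\tag{S.2}
$$

*Step 2: behavior at distant settings.* Let $U=\mathbb R^{J-1}$ for the continuation-ratio npo model. For the other five models, including cumulative npo, let $U$ be the span of $\mathbf 1=(1,\dots,1)^T$. Define

$$
h(u)=\begin{cases}
J\{\max_a\lambda_a(u)-\min_a\lambda_a(u)\}, &\text{baseline, adjacent},\\
2\sum_j|u_j|, &\text{cumulative},\\
\sum_j(J-j+1)|u_j|, &\text{continuation-ratio}.
\end{cases}
$$

This is a seminorm with Lipschitz constant $O^*(1)$. If $\alpha\in\mathcal B$ and $\alpha\pm u$ lie in the domain, then

$$
\Phi(\alpha+u)+\Phi(\alpha-u)\ge h(u)-O^*(1).
\tag{S.3}
$$

If $u\in U$, then $\alpha\pm u$ do lie in the domain, and the left side equals $h(u)+O^*(1)$. Both claims follow from (S.1), using

$$
|\phi(t)-\max(t,0)|\le\log2,\qquad 0\le\log\sum_b e^{\lambda_b}-\max_b\lambda_b\le\log J .
$$

The last term in the cumulative formula is always nonnegative. It is $O^*(1)$ when $u\in U$, because the gaps between the coordinates of $\alpha\pm u$ are then those of $\alpha$, which are at least $2/J$.

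*Step 3: the limiting slopes.* Let $v_a$ minimize $u^THu-2g_a^Tu$ over $u\in U$.

If $U$ is spanned by $\mathbf 1$, then $v_a=\{g_a^T\mathbf 1/\sum_b(g_b^T\mathbf 1)^2\}\mathbf 1$. For the four links in (1.1), $g_a^T\mathbf 1$ equals $s_a/J$, $s_a/J$, $s_a/2$ and $s_a$, respectively. The corresponding values of $h(\mathbf 1)$ are $J$, $2(J-1)$, $J(J-1)$ and $(J-1)(J+2)/2$.

For the continuation-ratio link, $g_{aj}=\mathbf 1_{\{a=j\}}-\mathbf 1_{\{a\ge j\}}/(J-j+1)$, and $H$ is diagonal with $H_{jj}=(J-j)/(J-j+1)$. Under npo, this gives $v_{aj}=\mathbf 1_{\{a=j\}}-\mathbf 1_{\{a>j\}}/(J-j)$.

In all six cases $\|v_a\|_\infty=O^*(1)$, and comparison with (2.3) and (2.4) shows that

$$
h\Big(\sum_a c_{\sigma(a)}v_a\Big)=f_c(\sigma).
\tag{S.4}
$$

The same formulas give $1/J\le\gamma\le J^2$.

*Step 4: expansion of the likelihood.* Fix $\sigma$. Write $\alpha=\alpha^*+T^{-2}w$, and write the vector of the $J-1$ coefficients of covariate $y$ as $T^{-2}u_y$. Then

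$$
\eta(\pm e_y)=\alpha^*+T^{-2}(w\pm u_y),\qquad \eta(\pm T^4c)=\alpha\pm T^2\sum_y c_yu_y .
$$

Split $L=-l-N\log J$ as $L_1+L_2$, according to the two groups of settings. The term $L_2$ is a sum of values of $\Phi$, so $L_2\ge0$. The term

$$
L_1=\sum_y\sum_\pm\big\{T^7\Phi(\eta(\pm e_y))\pm T^5\psi_{\sigma^{-1}(y)}(\eta(\pm e_y))\big\}
$$

is convex, because all counts are positive. It vanishes at $(w,u)=0$. When $\|(w,u)\|_\infty=O^*(1)$, Taylor's theorem gives $L_1=T^3Q(w,u)+O^*(T)$, where

$$
Q(w,u)=Jw^THw+\sum_y\big(u_y^THu_y-2g_{\sigma^{-1}(y)}^Tu_y\big).
$$

Put $u^\sigma_y=v_{\sigma^{-1}(y)}$ and $\kappa=\sum_av_a^THv_a\ge0$. Put $F(u)=\sum_c h(\sum_yc_yu_y)$, where $c$ runs over the list defining the second group. The point $(0,u^\sigma)$ is feasible, and Step 2 gives

$$
\min L\le-\kappa T^3+T^2F(u^\sigma)+O^*(T)<T^3 .
\tag{S.5}
$$

*Step 5: the matching lower bound.* Let $\rho=8J\max_a\|g_a\|_1+8$. By (S.2), $Q\ge2\rho$ when $\|(w,u)\|_\infty=\rho$. So $L_1\ge T^3$ on this sphere. By convexity and $L_1(0)=0$, the same holds at all feasible points outside it. Since $L_2\ge0$, (S.5) confines every minimizer of $L$ to the ball of radius $\rho$.

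Take a feasible point in this ball. For the cumulative npo model, feasibility at $\pm T^4e_y$ implies

$$
T^2|u_{y,j+1}-u_{yj}|<\alpha_{j+1}-\alpha_j=O^*(1).
$$

Hence $\bar u_y=u_{y1}\mathbf 1\in U$ satisfies $\|u_y-\bar u_y\|_\infty=O^*(T^{-2})$. In the other models $u_y\in U$ already, and we put $\bar u=u$. Both $Q$ and $F$ have Lipschitz constant $O^*(1)$ on the ball. Therefore (S.3) yields

$$
L\ge T^3Q(w,\bar u)+T^2F(\bar u)-O^*(T).
$$

Let $t=\|\bar u-u^\sigma\|_\infty$. Completing the square on $U$ and using (S.2) gives $Q(w,\bar u)\ge-\kappa+t^2/4$. Also $F(\bar u)\ge F(u^\sigma)-\Lambda t$, with $\Lambda=O^*(1)$. Since $T^3t^2/4-T^2\Lambda t\ge-T\Lambda^2$, we conclude that

$$
\min L=-\kappa T^3+T^2F(u^\sigma)+O^*(T).
$$

By (S.4), $F(u^\sigma)=\sum_bf_{c_b}(\sigma)+\sum_ah(v_a)$. The stated estimate follows from $\mathrm{AIC}=2\min L+2N\log J+2p$ and $N=2J^2T^7+2J(r+J)$.

For continuity, extend the likelihood by zero to infeasible parameters. For cumulative models, this replaces each cell probability by its positive part. All counts are positive, so the extension is jointly continuous in the parameters and the settings. Its maximum is positive and is attained in a compact ball that does not depend on the $c_b$. The logarithm of that maximum is therefore continuous. ∎

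### Proof of Lemma 2

(i) The value $f_{c'}(\sigma)$ depends only on $(c'_{\sigma(1)},\dots,c'_{\sigma(J)})$. For each fixed $\sigma$, this vector runs once through the rearrangements of $c$.

(ii) Let $z_1,\dots,z_k$ be nonzero, pairwise nonparallel vectors. The functions $c\mapsto|z_\ell^Tc|$ are linearly independent, because at a point lying on just one of the hyperplanes $z_\ell^\perp$, just one of them fails to be differentiable. Consequently, if

$$
f_c=\sum_\ell|z_\ell^Tc|\,I_\ell\quad\text{for all }c,
$$

then the $f_c$ span the same space as the functions $I_\ell$.

For (2.3), consider the vectors $(s_{\sigma^{-1}(y)})_y$. They have equal norms, so they are parallel only when equal up to sign. For the baseline scores, this happens exactly when the baselines agree. For $s_a=J+1-2a$, it happens exactly when the orders are equal or reversed. The continuation-ratio scores have strictly increasing gaps $s_a-s_{a+1}=1/(J-a)$. They are thus distinct and not symmetric about zero, so different orders give nonparallel vectors. In each case, the $I_\ell$ are positive multiples of the indicators of the equivalence classes.

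For (2.4), consider the vectors $e_y-|S|^{-1}\sum_{z\in S}e_z$, with $y\notin S$. The line through such a vector determines $(y,S)$ when $|S|\ge2$, and the unordered pair $\{y\}\cup S$ when $|S|=1$. So the $I_\ell$ are positive multiples of the indicators that exactly $S$ follows $y$, for $|S|\ge2$, and that a given pair comes last. These span the functions (2.1). ∎

### Proof of Theorem 2.2

By Lemma 2, there is a finite set $\mathcal C\subset\mathbb R^J$, closed under rearrangement, such that $\{f_c:c\in\mathcal C\}$ spans $\mathcal V$ and $\sum_{c\in\mathcal C}f_c$ is constant. Choose linear functionals $t_c$ on $\mathcal V$ such that $g=\sum_ct_c(g)f_c$ for all $g\in\mathcal V$. Choose $\epsilon>0$ so that $|t_c(g)|\le1/2$ on $\mathcal G=\{g\in\mathcal V:\|g\|_\infty\le\epsilon\}$.

For $g\in\mathcal G$, apply Lemma 1 to the vectors $(1+t_c(g))c$, $c\in\mathcal C$. Their functions $f$ sum to $g$ plus a constant independent of $g$. Also, $M$ is bounded on $\mathcal G$, and the counts do not depend on $g$. Thus, for large $T$,

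$$
\mathrm{AIC}_g=K+2T^2\{g+E(g)\},\qquad\sup_{g\in\mathcal G}\|E(g)\|_\infty=O(1/T),
$$

where $K$ does not depend on $g$ and $E$ is continuous. By Theorem 2.1, $E(g)\in\mathcal V$.

Take $T$ so large that $B/(2T^2)+\sup_g\|E(g)\|_\infty\le\epsilon$. For every $f$ in the statement, the continuous map $g\mapsto f/(2T^2)-E(g)$ sends $\mathcal G$ into itself. Brouwer's theorem gives a fixed point $g$, and there $\mathrm{AIC}_g=K+f$. ∎

### Proof of Corollary 1

Realize the ranking by Theorem 2.2, and take the empirical distribution of these data as the population. For each $\epsilon>0$, almost surely all sample cell frequencies eventually lie within a factor $1\pm\epsilon$ of their probabilities. The feasible parameter set is then that of the population. Every $-\log\pi_a$ is positive, so $\min_\theta\{-l(\theta,\sigma)/N\}$ lies within the same factor of its population value. For small $\epsilon$, this preserves the finitely many strict inequalities. ∎

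### Proof of Theorem 3.1

(i) The evaluations $f\mapsto f(\sigma)$ span the dual of $\mathcal V$, so some $D$ of them form a basis. The AIC values at these $D$ orders determine all others.

For the lower bound, let $\mathcal Q$ be any set of fewer than $D$ orders. Some nonconstant $f_{\mathcal Q}\in\mathcal V$ vanishes on $\mathcal Q$. Scale it so that $\max f_{\mathcal Q}-\min f_{\mathcal Q}>2\Delta$. There are finitely many such sets, so Theorem 2.2 realizes $0$ and all the functions $\pm f_{\mathcal Q}$ with common counts and a common $K$.

Run a procedure with fewer than $D$ requests on the data realizing $0$. Let $\mathcal Q$ be its set of requests, and let $\hat\sigma$ be its output. It receives the same answers on the data realizing $\pm f_{\mathcal Q}$, so it again reports $\hat\sigma$. Its excess AIC values on these two data sets are $f_{\mathcal Q}(\hat\sigma)-\min f_{\mathcal Q}$ and $\max f_{\mathcal Q}-f_{\mathcal Q}(\hat\sigma)$. Their sum exceeds $2\Delta$, so the procedure fails on at least one of them.

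(ii) Choose an equivalence class uniformly at random. Using common counts and a common $K$, realize the function that equals $-(\Delta+1)$ on that class and $0$ elsewhere. Condition on the procedure's random choices. If every answer is $K$, its requests and output involve at most $k+1$ classes. It fails whenever the chosen class is not among them. Averaging proves the claim. ∎

### Proof of Theorem 3.2

Fix $q$. Exponents written $O(1)$ may depend on $q$ and $\Delta$. We may assume that $\nu$ is large and that the clauses are nonempty and distinct, so that their number $\mu$ is $\nu^{O(1)}$. We use the identity

$$
|z+t|+|z-t|-2|z|=2(|t|-|z|)_+ .
\tag{S.6}
$$

*Step 1: encoding an objective.* Suppose that $G$ is a constant plus $J^{O(1)}$ terms $\pm f_c$. Suppose also that each $c$ is rational, has polynomial bit length and norm $J^{O(1)}$, and has at most $q+1$ nonzero coordinates. We construct, in polynomial time, data with $n=J^{O(1)}$ on which every $\Delta$-optimal order satisfies

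$$
G(\sigma)>\max G-J^{-2}.
\tag{S.7}
$$

Each $c$ has at most $J^{q+1}$ rearrangements. By Lemma 2(i), we can replace each negative term of $-G$ by the sum over the other rearrangements, changing only the constant. Thus $-G$ is a constant plus $\sum_bf_{c_b}$, with $M=J^{O(1)}$.

Round each $c_b$ to $T^{-4}\mathbb Z^J$. This makes all settings integral and changes the sum by at most $J^{O(1)}T^{-4}$. Lemma 1 gives

$$
|\mathrm{AIC}-K'+2T^2G|\le J^{O(1)}T
$$

for a constant $K'$. Taking $T$ to be a sufficiently large fixed power of $J$ proves (S.7).

*Step 2: the four factorial models.* Let $k$ be the least integer with $k\lfloor\log_2k\rfloor\ge\nu$. Put $\ell=\lfloor\log_2k\rfloor$ and $J=k+1$. Then

$$
k=O(\nu/\log\nu),\qquad \log_2J!\le\nu+O(k).
$$

After adding unused variables, split the variables into $k$ groups of size $\ell$.

Order $\{0,1\}^\ell$ lexicographically, and enumerate the nondecreasing maps $\chi:\{1,\dots,k\}\to\{0,1\}^\ell$. There are $\binom{k+2^\ell-1}{k}\le4^k$ of them. Given $\chi$, an order with $\sigma(J)=J$ encodes the assignment that gives group $y$ the value $\chi(\sigma^{-1}(y))$. Sorting the groups by their values shows that every assignment arises for some $\chi$ and $\sigma$. Guessing multiplicities in this way, to turn an assignment into a bijection, is a device of Cygan et al. (2017).

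Fix $\chi$. Consider a clause $\Gamma$ involving the groups $y_1,\dots,y_b$, where $b\le q$. Put $R=8J^2$ and

$$
t(\sigma)=\frac{s_{\sigma^{-1}(J)}}{s_J},\qquad
z_\Gamma(\sigma)=\sum_{i=1}^bR^is_{\sigma^{-1}(y_i)},\qquad
\xi(\mathbf a)=\sum_{i=1}^bR^is_{a_i},
$$

for $\mathbf a\in\{1,\dots,k\}^b$. Distinct scores differ by at least $1/J$ and at most $2J$. If $i$ is the last index at which $\mathbf a$ and $\mathbf a'$ differ, then

$$
|\xi(\mathbf a)-\xi(\mathbf a')|\ge R^i/J-4JR^{i-1}\ge2 .
\tag{S.8}
$$

Define

$$
G_\Gamma=\sum_{\mathbf a}\big(|t|-|z_\Gamma-\xi(\mathbf a)t|\big)_+,\qquad G=\sum_\Gamma G_\Gamma ,
$$

where the first sum is over those $\mathbf a$ for which $\chi(a_1),\dots,\chi(a_b)$ satisfy $\Gamma$. The functions $t$ and $z_\Gamma$ are linear forms in the scores of the categories $y_1,\dots,y_b,J$. Moreover, $|s_J|\ge1$ for $J\ge4$, and $\gamma\ge1/J$. Hence (S.6) and (2.3) put $G$ in the form required by Step 1.

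By (S.8), at most one term of $G_\Gamma$ is positive, so $G_\Gamma\le|t|$. If $\sigma(J)=J$, then $t=1$, and $G_\Gamma$ is the indicator that the encoded assignment satisfies $\Gamma$. For the scores $J+1-2a$, an order with $\sigma(1)=J$ can be reversed without changing $G$.

Every remaining order has $|t|\le1-J^{-2}$. For the scores $J+1-2a$, this follows from $|t|\le(J-3)/(J-1)$. For the continuation-ratio scores, we have $1\le-s_J\le J$ and $s_J+1\le s_a\le1-1/J$ for $a<J$. These give $|s_a|\le|s_J|-1/J$.

Thus $G=\mu$ if the order, after reversal where permitted, encodes a satisfying assignment. Otherwise $G\le\mu-J^{-2}$. By (S.7), if $\chi$ can encode a satisfying assignment, then every $\Delta$-optimal order supplies one. Running the algorithm for each $\chi$ and checking its output decides satisfiability in time

$$
4^k(J!)^\delta J^{O(1)}\le2^{(\delta+o(1))\nu}.
$$

This proves (i). For (ii), take $q=3$, $\ell=1$ and $k=\nu$. There are then only $k+1$ maps $\chi$.

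*Step 3: the continuation-ratio npo model.* Put $J=\nu+2$. An order makes variable $i\le\nu$ true if category $i$ follows category $J$ and at least two categories follow $J$. Every assignment occurs: place exactly its true variables and the spare category $J-1$ after $J$.

Let $S=\{i_1,\dots,i_b\}$ be the variables of a clause. For $\emptyset\ne A\subseteq S$ and $2\le k\le J-1$, let $I_{A,k}$ indicate that exactly $k$ categories follow $J$, and that those among them in $S$ form $A$. The indicator that the clause is satisfied is a constant plus a combination of the $I_{A,k}$ with coefficients in $\{-1,0,1\}$. It remains to express $I_{A,k}$ through the functions $f_c$.

Define $c$, supported on $S\cup\{J\}$, by

$$
c^Tz=\sum_{r=1}^bJ^{2r}\big(kz_{i_r}+\mathbf 1_{\{i_r\in A\}}z_J\big).
\tag{S.9}
$$

Put $z^{(j)}=(J-j)e_{\sigma(j)}-\sum_{a>j}e_{\sigma(a)}$. By (2.4) and (S.6),

$$
(f_{c+e_J}+f_{c-e_J}-2f_c)(\sigma)=2\sum_{j=1}^{J-1}\frac{J-j+1}{J-j}\big(|z^{(j)}_J|-|c^Tz^{(j)}|\big)_+ .
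\tag{S.10}
$$

At $z=z^{(j)}$, each bracket in (S.9) is an integer of absolute value less than $J^2$. Unless all brackets vanish, we therefore have $|c^Tz|\ge J^2>|z_J|$. So the $j$th term of (S.10) is positive exactly when all brackets vanish and $z_J\ne0$.

A nonzero $z_J$ equals $-1$ or $J-j$. The first value is impossible, since it would give $z_i=1/k$ for $i\in A$. The second means that $\sigma(j)=J$. In that case $z_i\in\{0,-1\}$ for $i\in S$, and the brackets vanish exactly when $J-j=k$ and the members of $S$ following $J$ form $A$. Hence (S.10) equals $2(k+1)I_{A,k}(\sigma)$.

Since $tf_c=f_{tc}$ for $t>0$, the number of satisfied clauses has the form required by Step 1. By (S.7), one call decides satisfiability, in time $2^{\delta(\nu+2)}\nu^{O(1)}$. This proves (i), and $q=3$ gives (ii). ∎

### Proof of Theorem 3.3

We reduce from Partition, which is NP-complete (Karp, 1972). It asks whether positive integers $b_1,\dots,b_k$, written in binary, can be split into two sets with equal sums.

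Take one category for each integer, and add three categories $A,B,Z$ with $b_A=b_B=b_Z=1$. Put $W=\sum_yb_y$ and $p_y=b_y/W$. Form a base table in which each category $y\ne Z$ has $Wb_y$ observations at each of $x=-1,0,1$, while $Z$ has $(W-1,W+2,W-1)$. Multiply this table by an integer $R$. Then move one observation of $A$ from $-1$ to $1$, and one observation of $B$ from $1$ to $-1$. The log-likelihood is $l=Rl_0+l_1$, where $l_0$ belongs to the base table and $l_1$ accounts for the two moves.

Fix $\sigma$. Let $F_a=\sum_{j\le a}p_{\sigma(j)}$ and $r_{\sigma(a)}=1-F_{a-1}-F_a$. Thus $Wr_y$ is the total weight after $y$ minus the total weight before $y$. Let $\theta_0$ have intercepts $\operatorname{logit}F_a$ and slope $\beta=0$. Then $l(\theta_0,\sigma)$ does not depend on $\sigma$.

The function $l_0$ is even in $\beta$, and $\theta_0$ fits its category totals exactly. So $\nabla l_0(\theta_0)=0$, and $\mathcal I=-\nabla^2l_0(\theta_0)$ has no entries linking the slope to the intercepts. Also $l_1(\alpha,0)\equiv0$ and $\partial_\beta l_1(\theta_0)=2(r_A-r_B)$.

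With $v(t)=t(1-t)$, formula (S.1) gives

$$
\mathcal I_{\beta\beta}=\sum_a\big(2W^2p_{\sigma(a)}-2\cdot\mathbf 1_{\{\sigma(a)=Z\}}\big)\{v(F_{a-1})+v(F_a)\}.
$$

Direct calculation shows that

$$
\sum_ap_{\sigma(a)}\{v(F_{a-1})+v(F_a)\}=\frac{1-\sum_yp_y^3}{3},\qquad
v(F_{a-1})+v(F_a)=\frac{1-r_{\sigma(a)}^2-p_{\sigma(a)}^2}{2}.
$$

Hence $\mathcal I_{\beta\beta}=I_0+r_Z^2$, where

$$
I_0=\tfrac23W^2\Big(1-\sum_yp_y^3\Big)-1+W^{-2}.
$$

Since $\sum_yp_y^3\le\max_yp_y\le1-3/W$, we have $1\le I_0\le W^2-1$.

All $p_y$ are at least $1/W$, so the argument for (S.2) bounds the smallest eigenvalue of the intercept block below by $W^{-O(1)}$. The intercepts of $\theta_0$ are separated by at least $4/W$. Thus the derivatives of $l_0$ and $l_1$ up to order three are bounded by $W^{O(1)}$ within sup-norm distance $1/W$ of $\theta_0$. For $R$ a large fixed power of $W$ and $\|u\|\le W^{O(1)}$,

$$
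R\{l(\theta_0+u/R)-l(\theta_0)\}=\nabla l_1(\theta_0)^Tu-\tfrac12u^T\mathcal Iu+O(W^{O(1)}/R).
$$

The right side is negative on a sphere of radius $W^{O(1)}$, so concavity confines the maximizer to its interior. Maximizing the quadratic gives, uniformly in $\sigma$,

$$
\max_\theta l=\text{constant}+\frac{2G(\sigma)}R+O\Big(\frac{W^{O(1)}}{R^2}\Big),\qquad
G(\sigma)=\frac{(r_A-r_B)^2}{I_0+r_Z^2}.
$$

We have $G\le G^*:=4(1-1/W)^2/I_0$. Equality holds exactly when $A$ and $B$ occupy the two ends and $r_Z=0$. The integers before and after $Z$ then form an equal partition, and every equal partition gives such an order. All $r_y$ are multiples of $1/W$, and $I_0+1\le W^2$. Hence every other order has $G\le G^*-W^{-6}$.

Finally, multiply all counts by $R^2$, which multiplies all AIC differences by $R^2$. If an equal partition exists, every order that does not display one has excess AIC at least $4RW^{-6}-W^{O(1)}$. This exceeds $\Delta$ when $R$ is a sufficiently large fixed power of $W$. A $\Delta$-optimal order therefore decides Partition, and each count has $O(\log W)$ bits. ∎
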